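\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\def\R{\mathbb{R}}
\def\N{\mathbb{N}}
\def\eps{\varepsilon}
\DeclareMathOperator{\len}{len}
\DeclareMathOperator{\diam}{diam}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\title{Lyapunov Exponents and the Robustness Limit of Delay Compensation for Smooth Controllable Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A plant that is controlled over a slow or unreliable link has to be operated on outdated information. Prediction based compensation schemes tolerate small perturbations in this situation, but their guaranteed margin shrinks exponentially with the age $T$ of the information. We ask how much of this loss is unavoidable. We consider $C^\infty$ discrete time plants with additive perturbations and bounded state and input constraints, which have a controllable linearization at the set point and can be steered there in bounded time. Let $\lambda^*$ be the infimum of the largest Lyapunov exponents of the admissible periodic motions through the set point. We show that the largest perturbation bound under which some causal controller meets the constraints is $\exp(-\max\{\lambda^*,0\}T+o(T))$, provided that no input confines a curve of positive entropy to the constraint set. This proviso cannot be omitted. It is not needed if the closed loop must also stay $\eps$-close to its unperturbed motion: the same rate then results as $\eps\to0$. No hyperbolicity is assumed. The optimal rate is approached by a prediction consistent scheme whose buffered inputs leave the set point and follow an insensitive periodic motion until fresh data arrive. Examples show that this can be exponentially more robust than waiting at the set point.
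\end{abstract}

\section{Introduction}

Feedback loops that are closed over a network, or that contain slow sensing or optimization steps, act on old information, see \citet{Hespanha}. Latency makes each measurement old by the time it is used, and a burst of lost packets leaves the actuator without any update. If the plant is unstable and constrained, a small perturbation may then cause a constraint violation before the controller can react.

A common remedy is to compute whole input sequences from a model and to buffer them at the actuator, see \citet{Bemporad,FV,GPW}. Such a scheme is called prediction consistent if its predictions use the inputs that are actually applied. \citet{FGPV} showed that prediction consistent schemes are robustly stable if the underlying delay free loop is input-to-state stable (ISS) with respect to perturbations and measurement errors. Their gain is determined by the prediction error, which for unstable plants they estimate by a term of order $e^{LT}$, where $L$ is a Lipschitz constant and $T$ bounds the age of the measurement in use. Other sufficient conditions for robustness or constraint satisfaction are given by \citet{QN,PP,KK} and, recently, by \citet{Mingoia,Akbarzadeh}.

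These results leave open whether the exponential loss is caused by the estimates, by the scheme or by the plant. For linear plants, the prediction error does not depend on the input, and the most unstable eigenvalue sets the rate for every controller, cf.\ \citet{MAD} for the scalar case. For nonlinear plants, the controller influences how fast its own predictions deteriorate.

In this work, we determine the best rate that any causal controller can achieve. The plant is assumed to be $C^\infty$, additively perturbed and controllable to the set point within bounded constraints, see Assumption \ref{ass}. The relevant quantity is the infimum $\lambda^*$ of the largest Lyapunov exponents of all admissible periodic motions through the set point. Specifically, the largest perturbation bound $\delta_\infty(T)$ under which the constraints can be met satisfies
\[
\lim_{T\to\infty}-\frac1T\log\delta_\infty(T)=\max\{\lambda^*,0\},
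\]
unless some input keeps an entire curve of initial states within the constraints forever, with positive entropy. An example shows that this exception is real. If the perturbed closed loop must in addition stay within distance $\eps$ of the unperturbed one, the same rate is obtained as $\eps\to0$, without exception. Prediction consistent schemes with a nominal predictor come arbitrarily close to this rate, so min-max or set based predictions cannot improve it. What matters is the choice of the buffered inputs: continuing a stabilizing feedback or a standard predictive controller through an outage can be exponentially suboptimal.

To our knowledge, the closest results of this type concern data rates rather than delays. \citet{DSK} express the minimal data rate for invariance of a uniformly hyperbolic control set as an infimum of sums of Lyapunov exponents, and we borrow their device of closing trajectories to periodic ones. \citet{Kawan} gives a lower bound, again for hyperbolic sets, in which an entropy is subtracted from such a sum. Our bounds need no hyperbolicity, and only entropy carried by whole curves enters. The main tool is the reparametrization method of \citet{Yomdin}, combined with an averaging of derivatives in the spirit of \citet{Kozlovski}. We prove the version that we need. That a suitable motion can be less sensitive than an equilibrium is familiar from vibrational control \citep{Meerkov} and from the optimization of open loop stable gaits \citep{Mombaur}.

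\section{Prediction Consistency: Setting and Robustness Margins}\label{sec:setting}

The plant is given by
\begin{equation}
x(n+1)=f(x(n),u(n))+w(n),\label{sys}
\end{equation}
with constraints $x(n)\in X\subset\R^d$, $u(n)\in U\subset\R^{d_u}$ and perturbation $w$. We use Euclidean norms and the induced matrix norms. The unperturbed solution after $k$ steps, with initial value $x$ and input sequence $u$, is denoted by $\varphi_k(x,u)$, and its Jacobian with respect to $x$ by $D\varphi_k(x,u)$. An unperturbed trajectory is \emph{admissible} if its states lie in $X$ and its inputs in $U$. The following assumption holds throughout.

\begin{assumption}[Smoothness and controllability]\label{ass}\mbox{}
\begin{enumerate}
\item[(i)] The map $f:\R^d\times\R^{d_u}\to\R^d$ is $C^\infty$ with $f(0,0)=0$. The set $X$ is open and bounded with $0\in X$, and $U$ is compact with $0\in\operatorname{int}U$.
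\item[(ii)] The pair $A=D_xf(0,0)$, $B=D_uf(0,0)$ is controllable.
\item[(iii)] There is $N\in\N$ such that every $x\in X$ is steered to the origin by an admissible trajectory of length $N$.
\end{enumerate}
\end{assumption}

We call the plant \emph{fully controllable} if, in addition, every $x\in X$ is reached from the origin by an admissible trajectory of length $N$. This property is used only where stated. We fix $\Lambda\ge1$ with $\|D_xf\|\le\Lambda$ on $\overline X\times U$.

\begin{remark}[Feasible sets]
Given (i) and (ii), condition (iii) can always be enforced by shrinking $X$. It suffices to keep those states which can be steered admissibly into a small open ball around the origin in at most $N_0\ge d$ steps. These states form an open set, the feasible set of a finite horizon problem with terminal region.
\end{remark}

\noindent{\bf Delays and information losses:}\\
We describe the network by a \emph{schedule}, i.e., a nondecreasing map $n_s:\N_0\to\N_0$ with $n_s(n)\le n$. Here $n_s(n)$ is the time of the latest measurement on which $u(n)$ can be based, and
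\[
a(n):=n-n_s(n)
\]
is its \emph{age}. The age accounts for transmission delays, computation times and losses in both channels. In the notation of \citet{FGPV}, $n_s(n)=\sigma_i-\tau(\sigma_i)$ for $\sigma_i\le n<\sigma_{i+1}$, so that $a(n)<\tau_\infty+\Delta^\sigma_\infty$.

A \emph{causal controller} for a given schedule is any sequence of maps
\[
u(n)=\kappa_n\big(x(0),\ldots,x(n_s(n))\big)\in U,\qquad n\ge1 .
\]
The maps may be discontinuous, and they may be tailored to the entire schedule and to the perturbation bound. Unless stated otherwise, the plant starts at rest, i.e., $x(0)=0$ and $u(0)=0$. We write $x_{cl}(n,w)$ for the closed loop solution.

\begin{definition}[Robustness margins]
Let $\eps\in(0,\infty]$. A controller \emph{tolerates $\delta$ with accuracy $\eps$} if
\[
x_{cl}(n,w)\in X\quad\text{and}\quad\|x_{cl}(n,w)-x_{cl}(n,0)\|\le\eps
\]
for all $n\in\N_0$ and all $\|w\|_\infty\le\delta$. The margin $\delta_\eps(T)$ is the supremum of all $\delta$ such that each schedule with $\sup_na(n)\le T$ admits a causal controller which tolerates $\delta$ with accuracy $\eps$.
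\end{definition}

Thus $\delta_\infty(T)$ refers to constraint satisfaction alone, and $\delta_\eps(T)\le\delta_\infty(T)\le\diam X$.

\begin{definition}[Loops and the minimal exponent]
A \emph{loop} of length $p\ge1$ is an admissible trajectory from the origin with inputs $\bar u$ such that $\varphi_p(0,\bar u)=0$. Its Jacobian is $M=D\varphi_p(0,\bar u)$. We set
\[
\lambda^*:=\inf_{\text{loops}}\frac1p\log\|M\|\in[-\infty,\infty),\qquad\lambda^+:=\max\{\lambda^*,0\}.
\]
\end{definition}

Since loops can be repeated, $\|M\|$ may be replaced here by the spectral radius of $M$. Hence $\lambda^*$ is the infimum of the largest Lyapunov exponents of the admissible periodic motions through the origin. Resting at the origin is one of these motions, so $e^{\lambda^*}$ is at most the spectral radius of $A$.

\medskip
\noindent{\bf Prediction consistent compensation with a backup loop:}\\
The scheme has two parameters: a real number $\lambda>\lambda^*$, and the largest age $\tau\in\N_0$ that is regarded as normal operation. Take a loop whose value in the above infimum is less than $\lambda$, repeat it sufficiently often, and append $d$ steps of rest at the origin. This yields a \emph{backup loop} whose length $p$ and Jacobian $M$ satisfy
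\begin{equation}
\|M\|<e^{\lambda p}.\label{backup}
\end{equation}
Choose $F$ with $(A+BF)^d=0$, and let $\tilde f$ be a model of $f$. The input is generated as follows.
\begin{enumerate}
\item[(i)] Time is divided into periods $\{jp,\ldots,(j+1)p-1\}$. A period is a \emph{backup period} if $a(jp)>\tau$, and a \emph{rest period} otherwise. The \emph{plan} $(z(n),\bar u(n))$ runs through the states and inputs of the backup loop in each backup period, and equals $(0,0)$ in each rest period. We set $F(n)=0$ in the first $p-d$ steps of a backup period and $F(n)=F$ at all other times.
\item[(ii)] The prediction $\tilde x(n)$ is obtained by iterating $\tilde f$ from the measurement $x(n_s(n))$ with the inputs $u(n_s(n)),\ldots,u(n-1)$.
\item[(iii)] The applied input is
\begin{equation}
u(n)=\bar u(n)+F(n)\big(\tilde x(n)-z(n)\big).\label{law}
\end{equation}
\end{enumerate}
This is a dynamic input generator in the framework of \citet{FGPV}. Given a measurement $x(n_s)$, the controller fills a packet by iterating (i)--(iii) as if no newer packet were to arrive, i.e., with $a(n)=n-n_s$. The actuator only plays back its buffer, which we assume to be long enough. Step (ii) is the requirement of prediction consistency, and protocols which ensure it are described in \citet{GPW}. The type of the current period is treated as an additional component of $u$, so that it is kept consistent as well.

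The plan is an admissible trajectory for every schedule. It leaves the set point when the data are old, and it is back there within $p$ steps once the age stays at most $\tau$.

\section{Robustness and its limits}

Our analysis has two parts. For the scheme above we follow \citet{FGPV} and treat prediction errors as measurement errors, but we estimate them only along the plan. For an arbitrary controller we consider the set of states that one unobserved perturbation can produce. This set contains a curve whose length grows at rate $\lambda^*$, and we show that a smooth plant cannot fold such a curve into the constraints without generating entropy.

\medskip
\noindent{\it Bounding prediction errors along the plan:}\\
Let $G(T):=\sum_{k=0}^Te^{\lambda k}$.

\begin{proposition}[Robustness of the scheme]\label{prop:ach}
There is $C\ge1$, depending on the plant and the design but not on $T$ or $\tilde f$, with the following property. Consider a schedule with $\sup_na(n)\le T$, and let
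\[
\delta=\|w\|_\infty+\sup_{X\times U}\|\tilde f-f\|.
\]
If $\|x(0)\|+G(T)\delta\le1/C$, then the closed loop \eqref{sys}, \eqref{law} satisfies $x(n)\in X$, $u(n)\in U$ and
\begin{equation}
\|x(n)-z(n)\|\le C\big(2^{-n/p}\|x(0)\|+G(T)\delta\big),\qquad n\in\N_0.\label{iss}
\end{equation}
\end{proposition}

\begin{proof}
With $e=x-z$ and $v=\tilde x-x$, the closed loop reads
\[
x(n+1)=f\big(x(n),\bar u(n)+F(n)(e(n)+v(n))\big)+w(n).
\]
We first regard $v$ as a free input. For $jp\le n\le(j+1)p$, the error $e(n)$ is a smooth function of $e(jp)$ and of the values of $v$ and $w$ at times $jp,\ldots,n-1$, and it vanishes if they do. For $n=(j+1)p$, its derivative with respect to $e(jp)$ at zero contains the factor $(A+BF)^d=0$. As there are only two types of periods, there are $c\ge1$ and $\rho>0$ such that
\[
\|e(n)\|\le c\,(\|e(jp)\|+\nu),\qquad\|e((j+1)p)\|\le\tfrac12\|e(jp)\|+c\nu
\]
whenever $\|e(jp)\|\le\rho$ and the relevant values of $v$ and $w$ are bounded by $\nu\le\rho$.

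We decrease $\rho$ until three further properties hold. First, the closed $\rho$-balls around the states of the backup loop lie in $X$. Second, $F\xi\in U$ for $\|\xi\|\le\rho$. Third,
\begin{equation}
\|J_{p-1}\cdots J_0\|\le e^{\lambda p}\label{prod}
\end{equation}
whenever each $J_k$ is an average of matrices $D_xf(x,u)$ with $x$ within $\rho$ of the $k$-th state and $u$ within $\|F\|\rho$ of the $k$-th input of the backup loop. This is possible because \eqref{backup} is strict. Now suppose that
\begin{equation}
c\|x(0)\|+3c^2\nu\le\rho/2.\label{small}
\end{equation}
If $\|v(k)\|,\|w(k)\|\le\nu$ for all $k<n$, then induction over the periods gives $\|e(jp)\|\le2^{-j}\|x(0)\|+2c\nu$ for $jp\le n$, and thus
\begin{equation}
\|e(k)\|\le c\,2^{-\lfloor k/p\rfloor}\|x(0)\|+3c^2\nu\le\rho/2,\qquad k\le n.\label{aux}
\end{equation}
In this case $x(k)\in X$ for $k\le n$. Moreover, for $k<n$ we have $\|u(k)-\bar u(k)\|\le\|F\|\rho$ and $u(k)\in U$, because $F(k)\ne0$ only if $\bar u(k)=0$.

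Set $C_1=(\Lambda e^{|\lambda|})^{\tau+2p}$ and $\nu=C_1G(T)\delta\ge\delta$. For large $C$, the hypothesis implies \eqref{small}, and \eqref{aux} implies \eqref{iss}. It therefore remains to prove $\|v(n)\|\le\nu$, given that this holds at all earlier times.

Let $n_0=n_s(n)$, and let $y(k)$, $n_0\le k\le n$, be the states of the prediction in Step (ii), so that $y(n_0)=x(n_0)$ and $y(n)=\tilde x(n)$. We show $\|y(k)-x(k)\|\le\nu$ by induction on $k$. If this holds at all times $i$ with $n_0\le i<k$, then $x(i)$ and $y(i)$ lie within $\rho$ of $z(i)$, and
\[
y(i+1)-x(i+1)=J_i\,(y(i)-x(i))+\omega_i,\qquad\|\omega_i\|\le\delta,
\]
where $J_i$ is the average of $D_xf(\cdot,u(i))$ over the segment from $x(i)$ to $y(i)$.

Since the schedule is nondecreasing, $a(i)\ge i-n_0$ for $i\le n$. Hence every period starting at a time in $(n_0+\tau,n]$ is a backup period. In a product $J_{k-1}\cdots J_{i+1}$ with $i\ge n_0$, all but at most $\tau+2p$ factors can therefore be grouped into complete backup periods. We apply \eqref{prod} to these groups and the bound $\Lambda$ to the other factors, and obtain
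\[
\|y(k)-x(k)\|\le\sum_{i=n_0}^{k-1}C_1e^{\lambda(k-1-i)}\delta\le C_1G(T)\delta=\nu,
\]
because $k-n_0\le T$. This completes both inductions.
\end{proof}

If the age never exceeds $\tau$, then $z\equiv0$ and \eqref{iss} is a local ISS estimate at the set point.

\medskip
\noindent{\it Bounding the growth of curves:}\\
The preceding argument cannot simply be reversed. Differences of nearby trajectories evolve by products of slightly perturbed Jacobians, and the smallest growth rate of matrix products can drop by a fixed amount under arbitrarily small perturbations, see \citet{BM}. We therefore work with the lengths of curves, which involve only the exact Jacobians.

For a $C^1$ curve $\gamma:[0,1]\to\R^d$ and $u\in U^{\N_0}$, we write $\gamma_k=\varphi_k(\gamma(\cdot),u)$ and denote the length of this curve by $\len\gamma_k$.

\begin{definition}[Confined curves and their entropy]
The curve $\gamma$ is \emph{confined by $u$ for $n$ steps} if $\gamma_0,\ldots,\gamma_n$ lie in $\overline X$. It is \emph{confined by $u$} if this holds for all $n$. Let $R_n(\gamma,u,\eps)$ be the least number of sequences $(y_0,\ldots,y_n)$ in $\R^d$ such that, for each $t\in[0,1]$, one of them satisfies $\|\gamma_k(t)-y_k\|<\eps$ for all $k\le n$. We set
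\[
h:=\sup\ \limsup_{n\to\infty}\frac1n\log R_n(\gamma,u,\eps),
\]
where the supremum is taken over all $\eps>0$ and all pairs $(\gamma,u)$ such that $\gamma$ is confined by $u$.
\end{definition}

Thus $h$ is the supremum of the topological entropies, in the sense of \citet{KS}, of confined curves.

\begin{remark}[Plants with $h=0$]\label{rem:h}
The numbers $R_n(\gamma,u,\eps)$ are bounded in $n$ if the maps $\varphi_k(\cdot,u)$ have a common Lipschitz constant on $\gamma$, or if $\diam\gamma_k\to0$.

The first case applies to all confined curves if $f$ is affine in $x$, e.g., for bilinear plants. Indeed, the linear parts of the maps $\varphi_k(\cdot,u)$ are then bounded on each vector $\gamma(t)-\gamma(0)$, and hence uniformly bounded on the span of these vectors.

The second case applies if, for each two-sided input sequence, the states at time $0$ of the two-sided trajectories in $\overline X$ form a totally disconnected set. For if $\diam\gamma_k\not\to0$, a Hausdorff limit of the curves $\gamma_k$, taken along a subsequence on which the shifted inputs converge, would be a nontrivial connected subset of such a set. In particular, chaos of horseshoe type is compatible with $h=0$.
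\end{remark}

\begin{lemma}[Length of confined curves]\label{lem}
For each $\eta>0$ there are $\eps_0,C>0$ such that every affinely parametrized segment $\gamma$ of length at most $\eps_0$, which is confined by $u$ for $n$ steps, satisfies
\[
\len\gamma_n\le Ce^{\eta n}\min\{R_n(\gamma,u,\eps_0),\,e^{hn}\}.
\]
\end{lemma}

The first bound is Yomdin's estimate for curves. The second one passes from curves that are confined forever to a bound that is uniform over all inputs and all finite horizons.

\begin{proof}
\emph{Step 1: Constants.} Choose an integer $r\ge2$ with $(\log\Lambda)/r<\eta/2$. There is an integer $c_r$ such that every $C^r$ curve $\psi:[0,1]\to\R^d$ satisfies, for all $y\in\R^d$ and $\eps>0$,
\begin{equation}
\|\psi-y\|_\infty\le3\eps,\quad\|\psi^{(r)}\|_\infty\le\eps
\quad\Longrightarrow\quad\max_{1\le j\le r}\|\psi^{(j)}\|_\infty\le c_r\eps.\label{LK}
\end{equation}
This follows from Taylor's formula and the equivalence of norms on polynomials of degree less than $r$. Next, choose $b\in\N$ so large that
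\[
q:=2r\,c_r\big\lceil(2\Lambda^b)^{1/r}\big\rceil\le e^{\eta b/2}.
\]
We call a $C^r$ curve \emph{tame} if its derivatives of orders $1,\ldots,r$ are bounded by $\eps_0$. A tame curve has length at most $\eps_0$, and the segments in the statement are tame. Restrictions of curves to subintervals are always reparametrized affinely over $[0,1]$. For a subinterval of length $\ell$, this multiplies the $j$-th derivative by $\ell^j$.

Let $\gamma$ be tame and confined for $b$ steps. By the chain rule, $\gamma_b^{(j)}$ equals $D\varphi_b(\gamma,u)\gamma^{(j)}$ plus terms that contain at least two derivatives of $\gamma$ as factors. For $\eps_0\le1$ and $j\le r$, these terms sum to at most $K\eps_0^2$ in norm, where $K\ge1$ is independent of $\gamma$, $u$ and $\eps_0$ by compactness of $\overline X\times U^b$. We fix $\eps_0=1/K$ and obtain
\begin{equation}
\|\gamma_b^{(j)}\|_\infty\le2\Lambda^b\eps_0,\qquad1\le j\le r.\label{chain}
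\end{equation}

\emph{Step 2: Reparametrization.} For such a curve and any $y\in\R^d$, we claim that the set $\{t:\|\gamma_b(t)-y\|<\eps_0\}$ is covered by at most $q$ intervals on which $\gamma_b$ is tame.

Cut $[0,1]$ into $\lceil(2\Lambda^b)^{1/r}\rceil$ equal parts. By \eqref{chain}, the restriction $\psi$ of $\gamma_b$ to each part satisfies $\|\psi^{(r)}\|_\infty\le\eps_0$. It thus differs by at most $\eps_0$ from its Taylor polynomial $P$ of degree $r-1$. The set $\{t\in[0,1]:\|P(t)-y\|^2\le4\eps_0^2\}$ contains all $t$ with $\|\psi(t)-y\|<\eps_0$. As a sublevel set of a polynomial of degree at most $2r-2$, it consists of at most $2r$ closed intervals. The restriction of $\psi$ to each of these satisfies the hypothesis of \eqref{LK} with $\eps=\eps_0$. Cutting each interval into $c_r$ equal parts proves the claim.

Now let $\gamma$ be tame and confined for $kb$ steps. We apply the claim $k$ times, with $y=y_b,y_{2b},\ldots,y_{kb}$, for each of the sequences in the definition of $R_{kb}$. This shows that
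\begin{equation}
[0,1]\text{ is covered by at most }q^kR_{kb}(\gamma,u,\eps_0)\text{ intervals on which }\gamma_{kb}\text{ is tame.}\label{cover}
\end{equation}
With $k=\lfloor n/b\rfloor$ we get $\len\gamma_n\le\Lambda^b\eps_0e^{\eta n/2}R_n(\gamma,u,\eps_0)$, which gives the first bound.

\emph{Step 3: Uniformity.} Let $\Gamma$ be the $C^1$ closure of the set of tame curves in $\overline X$. Since $r\ge2$, it is compact by the Arzel\`a--Ascoli theorem. Hence $\Gamma\times U^{\N_0}$ is compact in the product topology. For $k\ge1$, let $E_k$ be its closed subset of pairs that are confined for $kb$ steps, and let $O_k$ be its subset of pairs with
\[
R_{kb}(\gamma,u,\eps_0)\le e^{(h+\eta/2)kb}.
\]
The set $O_k$ is open, because the inequalities in the definition of $R_{kb}$ are strict and $[0,1]$ is compact. By the definition of $h$, each pair in $\bigcap_kE_k$ belongs to some $O_k$. The nested compact sets $E_k\setminus(O_1\cup\dots\cup O_k)$ therefore have empty intersection, and one of them, say the one with index $k_0$, is empty.

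We show by induction on $n$ that
\[
\len\gamma_n\le\eps_0\Lambda^{k_0b}e^{(h+\eta)n}
\]
for all $u$ and all tame $\gamma$ confined by $u$ for $n$ steps. This is clear for $n<k_0b$. Otherwise $(\gamma,u)\in E_{k_0}$, so $(\gamma,u)\in O_k$ for some $1\le k\le k_0$. By \eqref{cover}, $\gamma_{kb}$ is covered by at most $e^{(h+\eta)kb}$ tame pieces. Each piece is confined by the shifted input for $n-kb$ steps. Applying the induction hypothesis to the pieces and adding up the lengths gives the second bound.
\end{proof}

\noindent{\it Arbitrary causal controllers:}\\
A single interval without fresh data suffices to limit the margin.

\begin{proposition}[Limit for all controllers]\label{prop:conv}
Let $\lambda^*>0$ and $\eta>0$. There are $\eps_0,C>0$ with the following property. Consider a schedule and a time $n$ with $a(n)=T$, and assume that $n=T$ or that the plant is fully controllable. If a causal controller keeps the state in $X$ up to time $n+1$ for all $\|w\|_\infty\le\delta$, then
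\[
\delta\le Ce^{-(\lambda^*-h-\eta)T}.
\]
If it tolerates $\delta$ with an accuracy $\eps<\eps_0$, then $\delta\le Ce^{-(\lambda^*-\eta)T}$.
\end{proposition}

\begin{proof}
Let $n_0=n_s(n)=n-T$. Consider the perturbations with $w(n_0)=\xi$, $\|\xi\|\le\delta$, and $w=0$ at all other times. The states up to time $n_0$ do not depend on $\xi$, and hence neither do the inputs up to time $n$. With $x^\circ=x_{cl}(n_0+1,0)$, there is thus one input sequence $u'$ such that
\begin{equation}
x_{cl}(n_0+1+k,w)=\varphi_k(x^\circ+\xi,u')\in X,\qquad0\le k\le T,\quad\|\xi\|\le\delta.\label{blind}
\end{equation}
By Assumption \ref{ass}(i), (ii) and the implicit function theorem, there is $\rho_0>0$ such that every state of norm at most $\rho_0$ is reached admissibly from the origin in $d$ steps. Take $\eps_0$ from Lemma \ref{lem}, set $\delta'=\min\{\delta,\rho_0,\eps_0/2\}$, and let $\|\xi\|\le\delta'$. We may assume $\delta>0$.

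If $n=T$, then $x^\circ=f(0,0)=0$, so $x^\circ+\xi$ is reached from the origin in $d$ steps. If the plant is fully controllable, it is reached in $N$ steps. In both cases, Assumption \ref{ass}(iii) lets us complete the trajectory \eqref{blind} to a loop by adding at most $2N+d$ steps. The Jacobian of this loop has norm at least $e^{\lambda^*T}$. Consequently,
\[
\sum_{i=1}^d\|\partial_i\varphi_T(x^\circ+\xi,u')\|\ge\|D\varphi_T(x^\circ+\xi,u')\|\ge\Lambda^{-2N-d}e^{\lambda^*T}
\]
for all $\|\xi\|\le\delta'$.

We average this inequality over the cube with center $x^\circ$ and side length $\ell=2\delta'/\sqrt d\le\eps_0$. One of the $d$ summands has mean at least $d^{-1}\Lambda^{-2N-d}e^{\lambda^*T}$. By Fubini's theorem, the cube contains a segment $\gamma$ of length $\ell$, parallel to the corresponding axis, with
\[
\len\gamma_T\ge\ell\,d^{-1}\Lambda^{-2N-d}e^{\lambda^*T}.
\]
By \eqref{blind}, $\gamma$ is confined by $u'$ for $T$ steps. If the controller has accuracy $\eps<\eps_0$, then in addition $R_T(\gamma,u',\eps_0)=1$. Lemma \ref{lem} now yields both assertions with $\delta'$ in place of $\delta$. Since $\delta\le\diam X$, the ratio $\delta/\delta'$ is bounded by a constant, which we absorb into $C$.
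\end{proof}

Combining the two propositions gives the main result.

\begin{theorem}[Optimal robustness exponent]\label{thm}
Let Assumption \ref{ass} hold and let $\eta>0$.
\begin{enumerate}
\item[(a)] There is $C>0$ such that, for all $T\in\N_0$,
\[
C^{-1}e^{-(\lambda^++\eta)T}\le\delta_\infty(T)\le Ce^{-(\lambda^+-h-\eta)T}.
\]
In particular, if $h=0$, then
\[
\lim_{T\to\infty}-\frac1T\log\delta_\infty(T)=\lambda^+.
\]
\item[(b)] For any value of $h$ there is $\eps_0>0$ such that, for each $\eps\in(0,\eps_0)$, there is $C>0$ with
\[
C^{-1}e^{-(\lambda^++\eta)T}\le\delta_\eps(T)\le Ce^{-(\lambda^+-\eta)T},\qquad T\in\N_0.
\]
\item[(c)] If $\lambda^*<0$, then $\inf_T\delta_\eps(T)>0$ for every $\eps\in(0,\infty]$.
\end{enumerate}
For any fixed $\tau$, the lower bounds are achieved, with constants depending on $\tau$, by the prediction consistent scheme of Section \ref{sec:setting}. Apart from the buffer length, its design does not depend on $T$.
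\end{theorem}

\begin{proof}
We use the scheme with $\tilde f=f$. For $x(0)=0$ it gives $u(0)=0$ and $x_{cl}(n,0)=z(n)$. Proposition \ref{prop:ach} therefore shows that
\[
\delta_\eps(T)\ge\frac{\min\{1,\eps\}}{C\,G(T)}.
\]
For $\lambda=\lambda^++\eta$ we have $G(T)\le e^{\lambda T}/(1-e^{-\lambda})$, which proves the lower bounds in (a) and (b). If $\lambda^*<0$, we choose $\lambda\in(\lambda^*,0)$. Then $G$ is bounded, which proves (c).

For $\lambda^*\le0$, the upper bounds follow from $\delta_\eps(T)\le\diam X$. For $\lambda^*>0$, they follow from Proposition \ref{prop:conv}, applied at time $n=T$ to the schedule $n_s(k)=\max\{k-T,0\}$.
\end{proof}

For plants with $h=0$, the theorem identifies $\lambda^+$ as the rate that takes the place of the Lipschitz constant in the estimate of \citet{FGPV}. If such a plant is also fully controllable, the two propositions apply to each individual schedule. On the exponential scale, the margin then depends only on the largest age. It does not matter whether this age is caused by latency or by losses, how often it occurs, or whether it is announced in advance.

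This also covers losses without a deterministic bound. Suppose that, independently for each $n\ge1$, we have $n_s(n)=n_s(n-1)$ with probability $\alpha\in(0,1)$ and $n_s(n)=n$ otherwise. Consider controllers which know the schedule up to the current time. Let $\Theta_\delta$ be the first time $n$ at which $x_{cl}(n,w)\notin X$ for some $\|w\|_\infty\le\delta$, i.e., the time at which the guarantee of constraint satisfaction ends.

\begin{corollary}[Random losses]
Let the plant be fully controllable with $h=0$ and $\lambda^*>0$. Then
\[
\sup_{\text{controllers}}\mathbb E\,\Theta_\delta=\delta^{-\log(1/\alpha)/\lambda^*+o(1)}\qquad\text{as }\delta\to0.
\]
\end{corollary}

\begin{proof}
Let $W_T$ be the first time with $a(n)=T$. This is the waiting time for $T$ consecutive losses, so $\mathbb EW_T=(\alpha^{-T}-1)/(1-\alpha)$. Fix $\eta\in(0,\lambda^*)$. Up to time $W_T$, the schedule coincides with one whose ages are at most $T$. Hence, by Proposition \ref{prop:ach}, the scheme with $\lambda=\lambda^*+\eta$ achieves $\Theta_\delta\ge W_{T_1}$ for an integer $T_1=\log(1/\delta)/(\lambda^*+\eta)+O(1)$. By Proposition \ref{prop:conv}, every controller has $\Theta_\delta\le W_{T_2}+1$ for an integer $T_2=\log(1/\delta)/(\lambda^*-\eta)+O(1)$. Taking expectations and letting $\eta\to0$ proves the claim.
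\end{proof}

\section{Examples}

{\it Waiting at the set point is not optimal:}\\
Consider the discretized inverted pendulum
\[
y(n+1)=2y(n)-y(n-1)+\sin y(n)+u(n)
\]
with state $x(n)=(y(n),y(n-1))$, constraints $X=(-\theta,\theta)^2$, $0<\theta<\pi/2$, and $U=[-8,8]$. Every sequence in $(-\theta,\theta)$ is generated by inputs in $U$. Thus Assumption \ref{ass} holds and the plant is fully controllable with $N=2$.

A variation $\xi(n)$ of $y(n)$ and its increment $\zeta(n)=\xi(n)-\xi(n-1)$ satisfy
\[
\begin{pmatrix}\xi(n+1)\\\zeta(n+1)\end{pmatrix}
=\begin{pmatrix}1+c_n&1\\c_n&1\end{pmatrix}
\begin{pmatrix}\xi(n)\\\zeta(n)\end{pmatrix},\qquad c_n=\cos y(n)\ge\cos\theta.
\]
The entries are positive and nondecreasing in $c_n$, so $e^{\lambda^*}$ is at least the spectral radius of this matrix for $c_n=\cos\theta$. Loops that stay near $y=\theta$ for a long time approach this bound. Hence
\[
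\lambda^*=\operatorname{arcosh}\big(1+\tfrac12\cos\theta\big).
\]
The difference of two trajectories in $\overline X$ with the same input obeys the same recursion with some $c_n\in[\cos\theta,1]$. If $\xi(n)\zeta(n)>0$ at some time, then $|\xi|$ grows at least linearly until one of the trajectories leaves $\overline X$. Along a confined curve we therefore have $\xi(n)\zeta(n)\le0$, and thus $|\xi(n)|\le|\xi(n-1)|$, for all $n$. By Remark \ref{rem:h}, $h=0$.

For $\theta=\pi/3$, Theorem \ref{thm} gives
\[
\delta_\infty(T)=2^{-T+o(T)}.
\]
Now suppose that the buffer is filled, using the exact model, by a static feedback that vanishes at the origin or by a predictive controller with positive definite cost. During an outage that starts at rest, both apply $u=0$. The unstable eigenvalue at the origin is $\mu=(3+\sqrt5)/2\approx2.618$. A fixed nonzero state on the local unstable manifold has $\xi\zeta>0$ relative to the zero solution, so it leaves $X$, and its $k$-th preimage has norm $O(\mu^{-k})$. These schemes therefore tolerate only $\delta=O(\mu^{-T})$. It is exponentially better to lean the pendulum towards the constraint while no data arrive.

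\medskip
\noindent{\it Equilibria do not suffice:}\\
Let
\[
f(x,u)=\big((3-u_2^2)x_1+u_1,\ x_2+u_2\big),\qquad X=(-1,1)^2,\quad U=[-3,3]\times[-1,1].
\]
Assumption \ref{ass} holds with $N=1$, and $h=0$ because $f$ is affine in $x$. The Jacobian is $\operatorname{diag}(3-u_2^2,1)$. Every equilibrium has $u_2=0$ and hence the exponent $\log3$. On the other hand, $x_2$ can alternate between $\pm1/2$ with $|u_2|=1$, so $\lambda^*=\log2$. The optimal margin $2^{-T+o(T)}$ is obtained by vibrating the plant.

\medskip
\noindent{\it The entropy term cannot be omitted:}\\
Identify $\R^2$ with $\mathbb C$, and let $X=\{9/10<|x|<11/10\}$ and $U=\{|u|\le1/20\}$. Let $f(x,u)=x^2/|x|^2+u$ for $|x|\ge1/2$, extended smoothly, with set point $x=1$. Here $B$ is the identity. Inputs that place the next state on the unit circle double the angle and shift it by any amount up to $1/20$, so every state is steered to $x=1$ in seven steps. Thus Assumption \ref{ass} holds after a translation.

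The angle evolves by $\vartheta\mapsto\arg(e^{2i\vartheta}+u)$, and this map has derivative at least $2/(1+|u|)$. Hence $\lambda^*\ge\log(40/21)>0$. Nevertheless, the input $u\equiv0$ shows that $\delta_\infty(T)\ge1/10$ for all $T$. The prediction errors grow along the unit circle, a confined curve of positive entropy, and do not endanger the constraints. By Theorem \ref{thm}(b), the margin $\delta_\eps(T)$ still decays exponentially for small $\eps$.

\section{Conclusions}

Old information limits the robustness of a constrained feedback loop. For smooth, additively perturbed plants that satisfy Assumption \ref{ass} and have no confined curve of positive entropy, the exponential rate of this loss is $\max\{\lambda^*,0\}$. It is determined by the least sensitive motions available within the constraints, and it can be smaller than the rate at every equilibrium. Without the entropy condition, the same rate applies in the limit of high accuracy. Prediction consistent compensation approaches this rate if the buffered inputs follow an insensitive loop, at the price of leaving the set point while the data are old. Our results concern the exponential scale, and the constants may be large when $\lambda$ is close to $\lambda^*$. The subexponential factors, and the exact rate of $\delta_\infty(T)$ when both $h$ and $\lambda^*$ are positive, are not determined here.

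\begin{thebibliography}{99}

\bibitem[Akbarzadeh et~al.(2026)]{Akbarzadeh}
O.~Akbarzadeh, M.~Ashoori, M.H. Mamduhi, and A.~Lavaei. Safe packetized control for stochastic constrained networked systems. arXiv:2606.24148, 2026.

\bibitem[Bemporad(1998)]{Bemporad}
A.~Bemporad. Predictive control of teleoperated constrained systems with unbounded communication delays. In \emph{Proc.\ 37th IEEE Conf.\ Decision and Control}, 1998.

\bibitem[Bochi and Morris(2015)]{BM}
J.~Bochi and I.D. Morris. Continuity properties of the lower spectral radius. \emph{Proc.\ London Math.\ Soc.}, 110, 2015. arXiv:1309.0319.

\bibitem[Da~Silva and Kawan(2016)]{DSK}
A.~Da~Silva and C.~Kawan. Invariance entropy of hyperbolic control sets. \emph{Discrete Contin.\ Dyn.\ Syst.}, 36, 2016. arXiv:1408.2416.

\bibitem[Findeisen et~al.(2011)]{FGPV}
R.~Findeisen, L.~Gr\"une, J.~Pannek, and P.~Varutti. Robustness of prediction based delay compensation for nonlinear systems. arXiv:1105.3268, 2011.

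\bibitem[Findeisen and Varutti(2009)]{FV}
R.~Findeisen and P.~Varutti. Stabilizing nonlinear predictive control over nondeterministic communication networks. In \emph{Nonlinear Model Predictive Control}, LNCIS 384. Springer, 2009.

\bibitem[Gr\"une et~al.(2009)]{GPW}
L.~Gr\"une, J.~Pannek, and K.~Worthmann. A prediction based control scheme for networked systems with delays and packet dropouts. In \emph{Proc.\ 48th IEEE Conf.\ Decision and Control}, 2009.

\bibitem[Hespanha et~al.(2007)]{Hespanha}
J.P. Hespanha, P.~Naghshtabrizi, and Y.~Xu. A survey of recent results in networked control systems. \emph{Proc.\ IEEE}, 95, 2007.

\bibitem[Karafyllis and Krstic(2012)]{KK}
I.~Karafyllis and M.~Krstic. Robust predictor feedback for discrete-time systems with input delays. arXiv:1212.0767, 2012.

\bibitem[Kawan(2020)]{Kawan}
C.~Kawan. Control of chaos with minimal information transfer. arXiv:2003.06935, 2020.

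\bibitem[Kolyada and Snoha(1996)]{KS}
S.~Kolyada and L.~Snoha. Topological entropy of nonautonomous dynamical systems. \emph{Random Comput.\ Dynam.}, 4, 1996.

\bibitem[Kozlovski(1998)]{Kozlovski}
O.S. Kozlovski. An integral formula for topological entropy of $C^\infty$ maps. \emph{Ergodic Theory Dynam.\ Systems}, 18, 1998.

\bibitem[Matni et~al.(2024)]{MAD}
N.~Matni, A.D. Ames, and J.C. Doyle. Towards a theory of control architecture: A quantitative framework for layered multi-rate control. arXiv:2401.15185, 2024.

\bibitem[Meerkov(1980)]{Meerkov}
S.M. Meerkov. Principle of vibrational control: Theory and applications. \emph{IEEE Trans.\ Automat.\ Control}, 25, 1980.

\bibitem[Mingoia et~al.(2026)]{Mingoia}
A.~Mingoia, M.~Pezzutto, F.S. Barbosa, and D.~Umsonst. Bandwidth reduction methods for packetized MPC over lossy networks. arXiv:2604.08270, 2026.

\bibitem[Mombaur et~al.(2005)]{Mombaur}
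K.D. Mombaur, H.G. Bock, J.P. Schl\"oder, and R.W. Longman. Open-loop stable solutions of periodic optimal control problems in robotics. \emph{Z.\ Angew.\ Math.\ Mech.}, 85, 2005.

\bibitem[Pin and Parisini(2011)]{PP}
G.~Pin and T.~Parisini. Networked predictive control of uncertain constrained nonlinear systems: Recursive feasibility and input-to-state stability analysis. \emph{IEEE Trans.\ Automat.\ Control}, 56, 2011.

\bibitem[Quevedo and Ne\v{s}i\'c(2011)]{QN}
D.E. Quevedo and D.~Ne\v{s}i\'c. Input-to-state stability of packetized predictive control over unreliable networks affected by packet-dropouts. \emph{IEEE Trans.\ Automat.\ Control}, 56, 2011.

\bibitem[Yomdin(1987)]{Yomdin}
Y.~Yomdin. Volume growth and entropy. \emph{Israel J.\ Math.}, 57, 1987.

\end{thebibliography}
\end{document}
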